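# POLYNOMIAL-TIME LIMITS OF PRIVATE FEDERATED NON-CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With $N$ records in dimension $d$, the best efficient differentially private methods for smooth non-convex optimization reach gradient norm about $(\sqrt d/(N\epsilon))^{2/3}$, using either a trusted server or a shuffler. We prove that this exponent is optimal for polynomial-time algorithms under standard hardness assumptions. The bound holds for one explicit loss that the algorithm knows completely, for nearly homogeneous clients, and in every dimension $d\ge N^{\Omega(1)}$. Only the final model needs to be private. Exponential-time algorithms do polynomially better when $d\le (N\epsilon)^{1/2-\Omega(1)}$. Thus privacy creates an information–computation gap for finding stationary points, a task that gradient descent solves efficiently without privacy.

## 1 INTRODUCTION

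Suppose that $M$ clients hold $n$ records each, $N=Mn$ in total, and seek an approximate stationary point of

$$F(x):=\frac1M\sum_{m=1}^M F_m(x):=\frac1{Mn}\sum_{m=1}^M\sum_{i=1}^n f(x;z_i^m),\qquad x\in\mathbb R^d,\tag{1.1}$$

subject to **record-level differential privacy** (DP). The loss $f$ is $G$-Lipschitz, $L$-smooth and possibly non-convex. Given enough rounds, private variance reduction achieves

$$\mathbb E\|\nabla F(\widehat x)\|^2\lesssim\frac{(dD_FLG)^{2/3}}{(Mn\epsilon)^{4/3}}+\frac{dG^2}{(Mn\epsilon)^2},\tag{1.2}$$

where $D_F$ is the initial suboptimality. This is known with a **trusted server** (Arora et al., 2023; Murata & Suzuki, 2023) and in the **shuffled model** (Lowy et al., 2023; Anonymous, 2024). The last work introduces the local update method CE-PSGM and ends by raising the question of optimality.

The second term of equation 1.2 is the usual cost of private mean estimation. The first term is typically much larger, and in moderate dimension exponential-time algorithms avoid it. Whether it is necessary for practical methods is therefore a question about **computation**.

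In federated learning the loss is public code. A protocol may inspect it, evaluate it on synthetic records, or be designed for that one loss. We show that none of this helps a polynomial-time protocol in the worst case.

**Table 1:** Bounds on $\mathbb E\|\nabla F(\widehat x)\|^2$ for $G=L=D_F=1$, without logarithms or round-dependent terms. The constant $\eta>0$ is arbitrary. \*Needs a minimizer in a known ball of constant radius. †Under Assumption 2.4.

| Result | Bound | Trusted server | Running time |
|---|---|---|---|
| DIFF2 (Murata & Suzuki, 2023) | $\le d^{2/3}/(N\epsilon)^{4/3}$ | Yes | Polynomial |
| Lowy et al. (2023); CE-PSGM-FG (Anonymous, 2024) | $\le d^{2/3}/(N\epsilon)^{4/3}$ | No | Polynomial |
| Warm start\* (Lowy et al., 2024) | $\le d^{4/3}/(N\epsilon)^2$ | Yes | Exponential |
| Exponential mechanism (Appendix A.1) | $\le d^2/(N\epsilon)^2$ | Yes | Exponential |
| Arora et al. (2023) | $\ge d/(N\epsilon)^2$ | Allowed | Any |
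| **Theorem 4.1**† | $\ge N^{-\eta}d^{2/3}/(N\epsilon)^{4/3}$ | Allowed | Any polynomial |

**Related work.** Arora et al. (2023) give informal evidence that equation 1.2 is tight for methods that privatize each gradient query, and Lowy et al. (2023) leave a rigorous bound open. Menart & Nikolov (2025) prove gradient complexity lower bounds for private oracles. Oracle arguments rely on the loss being unknown, so they do not constrain an algorithm written for a fixed loss. Lowy et al. (2024) beat equation 1.2 for $d<N\epsilon$ by an exponential-time warm start.

Cryptographic hardness of private data release goes back to Dwork et al. (2009). Our tracing argument uses fingerprinting (Bun et al., 2014), with the prior of Peter et al. (2024) and keyed codewords as in Boneh & Naor (2008). We merge proofs along a tree as in Valiant (2008) and Devadas et al. (2022), and reason about hidden positions in the no-signaling style of Kalai et al. (2014). Hiding unwanted stationary points behind a PPAD instance is an idea of Fearnley et al. (2021). Our gadget for doing so at polynomial precision is inspired by Bernasconi & Castiglioni (2026).

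**Contributions.**

- We determine the optimal exponent for polynomial-time private algorithms. The lower bound covers trusted servers, shufflers and secure computation, with polynomially many rounds and local steps.
- We deduce a polynomial information–computation gap. In particular, the rate of Lowy et al. (2024) cannot be attained in polynomial time.
- We give two tools. One traces a user from a digest far shorter than the fingerprinting code. The other embeds a branching computation in a smooth loss whose spurious stationary points are all PPAD-hard to find.

**Notation.** Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $D_F=F(0)-\inf F$. The symbol $\lesssim$ hides constants and logarithms. We write $a\approx b$ if $|a-b|$ is negligible, that is, $N^{-\omega(1)}$. All inequalities are for sufficiently large $N$.

## 2 PRELIMINARIES

**Assumption 2.1.** For every record $z$, the function $f(\cdot;z)$ is $G$-Lipschitz and has an $L$-Lipschitz gradient.

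We take $G=L=1$. The substitution $f\mapsto(G^2/L)f(Lx/G;z)$ recovers the general case.

**Assumption 2.2.** The clients are $\tau$-heterogeneous: each $\nabla F_m-\nabla F$ is $\tau$-Lipschitz.

For twice differentiable losses this is the usual bound $\|\nabla^2F_m-\nabla^2F\|\le\tau$.

**Definition 2.3.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(\mathcal D)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(\mathcal D')\in O]+\delta$ for every event $O$ and all datasets $\mathcal D,\mathcal D'$ differing in one record.

An algorithm is **efficient** if it is a family of randomized circuits of size polynomial in $N$. A federated protocol with polynomial total work and a private final model is such an algorithm.

**Assumption 2.4.** (a) Learning with errors (LWE) is hard for polynomial-size circuits. (b) PPAD is not solvable by polynomial-size circuits.

Both parts follow from sub-exponential hardness of LWE (Jawale et al., 2021). We use (a) only through the following known primitives.

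**Lemma 2.5.** Under LWE there is an absolute constant $c_0$ such that the following exist for security parameter $\lambda$, whenever all other sizes are polynomial in $\lambda$.

1. **One-way function** (Peikert & Waters, 2008). A keyed one-way function $\mathsf{owf}$ on at most $\lambda^{c_0}$ bits, which is injective except with negligible probability over its key.

2. **Additive encryption** (Regev, 2005). For a given $T$, a semantically secure secret-key encryption of $\{-1,0,1\}$ into an abelian group whose elements have at most $\lambda^{c_0}$ bits. The secret key recognizes nested symmetric sets $\mathcal G_1\subseteq\dots\subseteq\mathcal G_T$. Fresh ciphertexts lie in $\mathcal G_1$. For $r+r'\le T$ we have $\mathcal G_r+\mathcal G_{r'}\subseteq\mathcal G_{r+r'}$, and decryption $\mathsf{Dec}:\mathcal G_r\to\{-r,\dots,r\}$ is odd and additive on such sums. We put $\mathsf{Dec}=0$ outside $\mathcal G_T$.

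3. **Batch argument** (Devadas et al., 2022). Given a relation computed by a circuit, a number $A$ and an index $a\in[A]$, a setup algorithm outputs a public string $\mathsf{crs}$ and a trapdoor, with these properties.
   - *Completeness and size.* From $A$ statements with $m$-bit witnesses, a deterministic prover produces a proof of at most $m\lambda^{c_0}$ bits, which a public verifier accepts.
   - *Index hiding.* The strings $\mathsf{crs}$ for different indices are computationally indistinguishable.
   - *Extraction.* Except with negligible probability, if an efficient adversary outputs $A$ statements and an accepted proof, then the trapdoor extracts a witness for statement $a$.

For item 2, encrypt $m$ as $(a,\langle a,s\rangle+e+3\lambda Tm)$ modulo $q\ge10\lambda T^2$, with $|e|\le\lambda$. The set $\mathcal G_r$ consists of the pairs of this form with $|e|\le r\lambda$ and $|m|\le r$.

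We use (b) through PURE-CIRCUIT, which is PPAD-complete (Deligkas et al., 2022). Each variable is the output of exactly one gate and must be assigned $0$, $1$ or "undefined". A NOR gate must output $1$ if both inputs are $0$, and $0$ if either is $1$. A PURIFY gate has one input and two outputs. At least one output must be defined, and both must equal the input if it is defined.

## 3 METHODS

The loss runs many chains of $T$ stages. Passing a stage requires a token from some record, and a chain keeps only a short digest of the tokens it has used. A small gradient will force many chains to finish, while the digests of many finished chains expose a record.

Let $N$ range over powers of two and fix $\eta\in(0,1)$. Let $M,d,\epsilon,\bar D$ be polynomial-time computable functions of $N$ with

$$d\ge N^\eta,\qquad \epsilon\le1,\qquad \alpha:=\frac{\sqrt d}{N\epsilon}\le\bar D\le1,\qquad\text{and put }\gamma:=(\bar D\alpha^2)^{1/3}.\tag{3.1}$$

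Here $\bar D$ will bound $D_F$. The condition $\bar D\ge\alpha$ says that the first term of equation 1.2 dominates.

Let $\eta_0$ be a sufficiently small absolute multiple of $\eta$, and set

$$k=\lceil N^{\eta_0}\rceil,\quad h=\lceil2/\eta_0\rceil,\quad A=\lceil(\bar D/\alpha)^{2/(3h)}\rceil+1,\quad T=A^h,\quad\lambda=\lceil N^{\eta_0/(4c_0(h+2))}\rceil,$$

$$J=\lfloor d/(6k^2)\rfloor,\qquad W=JkT,\qquad n_0=\lfloor\sqrt W/(10^3k^3\epsilon)\rfloor.$$

There are $J$ **groups** of $k$ **chains**. A **column** is a pair $e=(j,t)$ of a chain and a stage, so there are $W$ columns. Since $1\le T/(\bar D/\alpha)^{2/3}\le3^h$ and $d/(12k)\le Jk\le d/(6k)$,

$$n_0\ge1,\qquad\sqrt W\le\gamma N\epsilon,\qquad T/\bar D+N/n_0\le k^4/\gamma.\tag{3.2}$$

### 3.1 Records and states

Each column $e$ has a public ciphertext $\mathsf{ct}_e$ and two public images $Y_{e,b}=\mathsf{owf}(\kappa_{e,b})$, for $b=\pm1$. The preimages $\kappa_{e,b}$ are the **tokens**.

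Arrange each chain's columns as the leaves of a complete $A$-ary tree of height $h$. A **certificate** for a node $\nu$ and a ciphertext $C$ is defined recursively.

- At a leaf $e$, it is a pair $(b,\kappa)$ with $\mathsf{owf}(\kappa)=Y_{e,b}$ and $C=b\cdot\mathsf{ct}_e$.
- At a node of height $l\ge1$ with children $\nu_1,\dots,\nu_A$, it is a list $C_1,\dots,C_A$ summing to $C$, together with an accepted batch proof under $\mathsf{crs}_l$ that every $(\nu_a,C_a)$ has a certificate.

We use two independent families $(\mathsf{crs}_l)_{l\le h}$ and $(\mathsf{crs}'_l)_{l\le h}$. An **entry** for $\nu$ is a ciphertext with one certificate under each family.

A **state** of level $t\in[T]$ consists of $t$, a token field, and an entry for each maximal complete subtree among the first $t$ leaves. The only state of level $0$ is the zero string $o$. States of level $T$ are **final**. A state has $O(hA^2\lambda^{c_0(h+1)})\le k$ bits, so we regard it as an element of $\{0,1\}^k$. As $h$ is constant, states are recognizable in polynomial time.

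Given a non-final state $s$ and a token $\kappa$ for bit $b$ of the next column, $\mathsf{Update}(s,b,\kappa)$ appends the leaf entry. It then merges complete sets of $A$ sibling entries using the prover, and writes $\kappa$ in the token field. The resulting state is a **$b$-child** of $s$. This relation is publicly checkable. If $\mathsf{owf}$ is injective, every non-final state has exactly one $b$-child.

---

**Algorithm 1** Sampling the hard dataset

**input** A PURE-CIRCUIT instance $\mathcal I$ with at most $k$ variables, a suspect $i\in\{0,\dots,n_0\}$, positions $t,t'\in[T]$. The default is $(i,t,t')=(0,1,1)$.

1. For each column $e$, draw $p_e$ uniformly from $[-4k^2,4k^2]$. Then draw independent signs $\omega_e^0,\dots,\omega_e^{n_0}$ with mean $\tanh p_e$.
2. Draw $\mathsf{owf}$ and independent random tokens, and compute their images.
3. Let $\mathsf{ct}_e$ encrypt $\Delta_e^i:=(\omega_e^i-\omega_e^0)/2$. In particular, $i=0$ encrypts zeros.
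4. Generate $\mathsf{crs}_1,\dots,\mathsf{crs}_h$ with indices spelling the path to leaf $t$. Generate the second family likewise for $t'$.
5. Let $\mathsf{pp}$ consist of $\mathcal I$, $\mathsf{owf}$, all images, all ciphertexts and both families of strings.
6. For each $l\in[n_0]$, create the **active** record $(\mathsf{pp},\omega^l,(\kappa_{e,\omega_e^l})_e)$. Add $N-n_0$ **inactive** records containing only $\mathsf{pp}$.

**output** These records, with the active ones spread evenly over the clients.

---

### 3.2 The potential of one chain

A chain has a **clock** $c\in\mathbb R$ and **registers** $y_0,y_1,y_2\in\mathbb R^k$, indexed modulo 3. State $s$ is located at $5s$. The chain is **finished** if rounding some register to the nearest point of $\{0,5\}^k$ gives a final state.

Let $\chi(r)$ equal $1$ for $r\le1$, $\cos^2(\pi(r-1)/2)$ on $[1,2]$, and $0$ for $r\ge2$. For each state put $\chi_s(y)=\chi(\|y-5s\|)$. These functions have disjoint supports. Add a blank symbol $\bot$ with $\chi_\bot=1-\sum_s\chi_s$, and declare $o$ to be its child for both signs.

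Define depths $(\Lambda_\bot,\Lambda'_\bot)=(0,0)$ and $(\Lambda_o,\Lambda'_o)=(12,12)$. For a state $s$ of level $t\ge1$, put $(\Lambda_s,\Lambda'_s)=(12(t+1),6)$. Let $\rho=1$ on $(-\infty,1]$ and $\rho=0$ on $[2,\infty)$, with

$$\rho(\theta)=\frac{e^{k(2-\theta)}-1}{2(e^{k/2}-1)}\ \text{ on }[3/2,2],\qquad\rho(\theta)=1-\rho(3-\theta)\ \text{ on }[1,3/2].$$

Put $U_s(\theta)=\theta-\Lambda'_s-(\Lambda_s-\Lambda'_s)\rho(\theta)$. For $\theta\in[0,12]$ define

$$P_{s,s'}(\theta)=\begin{cases}-\Lambda_s-\theta&\text{if }s'\text{ is a }(+1)\text{-child of }s,\\-\Lambda_{s'}-(12-\theta)&\text{if }s\text{ is a }(-1)\text{-child of }s',\\\min\{U_s(\theta),U_{s'}(12-\theta)\}&\text{otherwise.}\end{cases}$$

So the clock slides downhill from a parent to its child, while unrelated symbols are separated by a barrier. For a triple $\mathbf s=(s_0,s_1,s_2)$, set $P_{\mathbf s}(12r+\theta)=P_{s_r,s_{r+1}}(\theta)$ for all $r\in\mathbb Z$. A bar over a function of the clock denotes smoothing: $\bar P(c)=\int_{c-1/2}^{c+1/2}P$. Let

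$$V(c,y)=\sum_{\mathbf s}\chi_{s_0}(y_0)\chi_{s_1}(y_1)\chi_{s_2}(y_2)\,\bar P_{\mathbf s}(c).$$

An active record $z$ holds a bit $b(s)$ and a token for the column following each non-final state $s$, so it can compute the corresponding child $s^z$. Set $b(\bot)=1$ and $\bot^z=o$. The record's **pull** is

$$\Pi_z(c,y)=-\sum_{r\in\mathbb Z}\chi(|c-12r|)\sum_{s\text{ non-final or }\bot}\frac{\chi_s(y_r)}{1+\|y_{r+b(s)}-5s^z\|^2}.$$

Inactive records have $\Pi_z=0$. The value, gradient and smoothness of $\Pi_z$ are $O(1)$.

Let $H_B(r)$ equal $0$ for $r\le0$, $r^2$ on $[0,B]$, and $2Br-B^2$ for $r\ge B$. With $R=5\sqrt k+2$ and a small $\beta$ fixed below, the chain potential is

$$\phi(c,y;z)=V(c,y)+\sum_{r=0}^2H_1(\|y_r\|-R)+\frac{\beta N}{n_0}\Pi_z(c,y).$$

### 3.3 Hiding the saddle points

The tops of the barriers are unwanted stationary points. We couple the clocks in each group so that balancing all of them at once requires solving $\mathcal I$.

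Let $\mathrm{st}(x)$ equal $0$ for $x\le0$, $3x^2-2x^3$ on $[0,1]$, and $1$ for $x\ge1$. Define $\mathcal F_0:\mathbb R^k\to[0,1]^k$ gate by gate. The output coordinate of a NOR gate with inputs $p,q$ is $1-\mathrm{st}(3x_p+3x_q-1)$. The outputs of a PURIFY gate with input $p$ are $\mathrm{st}(3x_p-\frac12)$ and $\mathrm{st}(3x_p-\frac32)$. Unused coordinates are $0$.

If $\|x-\mathcal F_0(x)\|\le1/6$, then reading coordinates at most $1/6$ as $0$, those at least $5/6$ as $1$, and the rest as undefined solves $\mathcal I$. Put

$$\mathcal F(v)=\chi(2\|v\|)\,\frac{\mathcal F_0(3\sqrt k\,v)}{3\sqrt k},\qquad\mu=\frac1{18\sqrt k}.$$

The map $\mathcal F$ vanishes outside the unit ball, has norm at most $1/3$, and has Jacobian norm $O(\sqrt k)$. Any $v$ with $\|v-\mathcal F(v)\|\le\mu$ has $\|v\|\le1/2$, and hence gives a solution of $\mathcal I$.

Define 4-periodic functions $g_1,g_2$ by:

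| $\vartheta\in$ | $[0,1]$ | $[1,2]$ | $[2,3]$ | $[3,4]$ |
|---|---|---|---|---|
| $g_1$ | $1$ | $1-\mathrm{st}(\vartheta-1)$ | $0$ | $\mathrm{st}(\vartheta-3)$ |
| $g_2/k^3$ | $2\,\mathrm{st}(\vartheta)-1$ | $1$ | $1-2\,\mathrm{st}(\vartheta-2)$ | $-1$ |

Let $\mathrm{tri}$ be the symmetric triangular probability density on $I=[\frac12-\frac1{3k^3},\frac12+\frac1{3k^3}]$. Let $g_3$ be 4-periodic with $g_3(0)=0$ and $g_3'=k^{-2}(1-4\,\mathrm{tri})$ on $[0,4]$. For $u,v\in\mathbb R^k$ put

$$\hat u=\frac u{\sqrt{1+\|u\|^2}},\qquad a(u)=\chi(\|u\|/k)\big(\sqrt{1+\|u\|^2}-1\big),$$

$$\Gamma_0(u,v,\vartheta)=-g_1(\vartheta)\langle\hat u,\mathcal F(v)\rangle+g_2(\vartheta)a(u)+g_3(\vartheta).$$

The value, gradient and smoothness of $\Gamma_0$ are bounded by some $B=k^{O(1)}$, with $B\ge1$. Set $\sigma=1/(kB)$ and $\beta=\sigma^2k^{-10}$.

### 3.4 The loss

Let $\mathrm{saw}(c)=\sum_{l\in\mathbb Z}(c-3l)\chi(2|c-3l|)$. It equals $c-3l$ within distance $1/2$ of $3l$. Each group $g$ has additional variables $w\in\mathbb R^k$ and $\vartheta\in\mathbb R$. With $\xi_j=\mathrm{saw}(c_j)/\sigma$ for the chains $j$ in the group, define

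$$\Phi_g(\,\cdot\,;z)=\sum_{j\in g}\phi_j(c_j,y^j;z)+\sigma^2\big[H_B(\|w\|)+\Gamma_0(w+\xi,\,w-\xi,\,\vartheta)\big].$$

A group uses at most $6k^2$ coordinates, which we call $x_g$. For a large absolute constant $C_1$, the loss is

$$f(x;z)=\frac\gamma{Jk^{C_1}}\sum_{g=1}^J\Phi_g(\sqrt J\,x_g;z).\tag{3.3}$$

The loss reads $\mathsf{pp}$ from its argument $z$, so it contains no secrets or randomness. Each register is near at most one state, so $f$ and $\nabla f$ can be evaluated in time polynomial in $N$ and the number of bits of precision.

The gradient and smoothness of $\Phi_g$ are at most $k^{O(1)}(T+N/n_0)$. By equation 3.2, $f$ satisfies Assumption 2.1. This remains true for malformed records: we accept a child only if it is a state of the next level, and give unparsable records zero loss.

## 4 MAIN RESULTS

**Theorem 4.1 (Lower bound).** Suppose Assumption 2.4 and equation 3.1 hold, and let $f$ be the loss in equation 3.3. Let $\mathcal M$ be any efficient $(\epsilon,1/N)$-DP algorithm. For infinitely many $N$ there is a dataset on which its output $\widehat x$ satisfies

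$$\mathbb E\|\nabla F(\widehat x)\|^2\ \ge\ N^{-\eta}\,\frac{(d\bar D)^{2/3}}{(Mn\epsilon)^{4/3}}.$$

On this dataset $D_F\le\bar D$, Assumption 2.2 holds with $\tau=\gamma+1/n$, and $F$ has a global minimizer of norm at most $N^\eta$.

After rescaling, the bound matches equation 1.2 up to $N^\eta$ whenever $G^2\alpha\le LD_F\le G^2$. Since $\tau$ is small, local updates and similar clients may save rounds but cannot improve this error exponent. The proof applies DP only to efficiently decidable events, so it also covers computational privacy.

**Corollary 4.2 (Information–computation gap).** Suppose Assumption 2.4 holds. Let $\epsilon=\bar D=1$, $\delta=1/N$, and $d=\lceil N^a\rceil$ for rational $0<a<2$. The best decay exponent in $N$ of $\mathbb E\|\nabla F\|^2$ for efficient private algorithms is $(4-2a)/3$. For $a<1/2$, inefficient private algorithms achieve the larger exponent $2-2a$.

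This combines Theorem 4.1, equation 1.2 and Appendix A.1. Because the minimizer has norm at most $N^\eta$, the theorem also excludes an efficient algorithm with the guarantee of Lowy et al. (2024), for every $a<1$.

Theorem 4.1 follows from two results about the construction.

**Theorem 4.3 (Consequence of privacy).** Suppose LWE is hard and $\mathcal M$ is efficient and $(\epsilon,1/N)$-DP. Run $\mathcal M$ on the default dataset of Algorithm 1. For all large $N$ and every $\mathcal I$, the expected fraction of finished chains in its output is less than $1/(4k)$.

We write $\Phi_g$ and $\phi$, without the argument $z$, for averages over the dataset.

**Theorem 4.4 (Consequence of utility).** Take a dataset from Algorithm 1 with $\mathsf{owf}$ injective. At every point with $\|\nabla\Phi_g\|\le\beta^2$, either a chain of group $g$ is finished, or $v=w-\xi$ satisfies $\|v-\mathcal F(v)\|\le\mu$.

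## 5 CONCLUSION AND FUTURE WORK

Under standard assumptions, private variance reduction has the best error exponent achievable in polynomial time, even for a known loss. Replacing the trusted server by a shuffler therefore costs nothing in this exponent.

Our loss is artificial, and structured models may be easier. The result does not determine the rate for unbounded computation, the dependence on $D_F$ when $LD_F\gg G^2$, or the optimal number of rounds.

## A APPENDIX

### A.1 Additional results

We recall the standard inefficient upper bound. Suppose $D_F\le1$. A minimizer of $F(x)+\|x\|/N$ has $\|x\|\le N$ and $\|\nabla F(x)\|\le1/N$. Run the exponential mechanism (McSherry & Talwar, 2007) on a grid of spacing $1/(N\sqrt d)$ in $[-N,N]^d$, with score $-\|\nabla F\|$. The score has sensitivity $2/N$, so the mechanism gives $\epsilon$-DP and $\mathbb E\|\nabla F\|^2\lesssim d^2/(N\epsilon)^2$.

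If $\mathrm P=\mathrm{NP}$, this distribution can be sampled efficiently up to negligible error (Jerrum et al., 1986). Some hardness assumption is therefore necessary for Theorem 4.1.

### A.2 Proof of the consequence of privacy

We first recall a fingerprinting estimate, in a form that allows unanswered columns.

**Lemma A.1.** Draw $p,\omega^0,\dots,\omega^{n_0}$ as for one column of Algorithm 1. Let $b\in\{0,\omega^1,\dots,\omega^{n_0}\}$ be conditionally independent of $(p,\omega^0)$ given $\omega^1,\dots,\omega^{n_0}$. Then

$$\sum_{i=1}^{n_0}\mathbb E\Big[b\,\frac{\omega^i-\omega^0}2\Big]\ge\frac1{8k^2}\Big(\mathbb P[b\ne0]-\frac1{8k}\Big).$$

*Proof.* Put $\ell=4k^2$ and $q(p)=\mathbb E[b\mid p]$. Differentiating the likelihood gives $q'(p)=\mathbb E[b\sum_{i\ge1}(\omega^i-\tanh p)\mid p]$. The left side of the claim is therefore $(q(\ell)-q(-\ell))/(4\ell)$.

Let $a_\pm$ be the probability that $b\ne0$, given that $\omega^1,\dots,\omega^{n_0}$ all equal $\pm1$. Given $p$, some such sign differs from the sign of $p$ with probability at most $n_0e^{-2|p|}$. Hence

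$$q(\ell)-q(-\ell)\ge a_++a_--4n_0e^{-2\ell},$$

$$\mathbb P[b\ne0]\le\frac{a_++a_-}2+\frac1\ell\int_0^\infty\min\{1,n_0e^{-2p}\}\,dp=\frac{a_++a_-}2+\frac{1+\ln n_0}{2\ell}.$$

The claim follows since $(1+\ln n_0)/(2\ell)+2n_0e^{-2\ell}\le1/(8k)$. □

Write $\mathbb E_{i,t,t'}$ for expectation when $\mathcal M$ runs on the output of Algorithm 1 with these inputs. For a finished chain $j$, take the first register that rounds to a final state, and define:

- $S_j$, the decryption of the ciphertext in its root entry;
- $b_j$, the bit obtained by extracting certificates of the first family from the root down to leaf $t$;
- $b'_j$, the corresponding bit for the second family and leaf $t'$.

All three are $0$ for an unfinished chain, and a failed extraction gives the bit $0$. Let $S=\sum_jS_j$, an integer in $[-W,W]$.

A state is in general too short to determine $T$ bits. The next lemma shows that in expectation it behaves as though it did.

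**Lemma A.2.** Let $Z$ be polynomially bounded and efficiently computable from the output of $\mathcal M$ and the values sampled in Algorithm 1, without using the indices, trapdoors or setup coins of the first family. Then

$$\mathbb E_{i,1,t'}[Z\,S_j]\approx\sum_{t=1}^T\mathbb E_{i,t,t'}[Z\,\Delta^i_{j,t}\,b_j].$$

Extraction from a finished chain fails with negligible probability. The same statements hold with the two families exchanged, and when one record is made inactive.

*Proof.* For a node $\nu$ of height $l$, let $\mathbb E_\nu$ denote the experiment in which the first family's indices above height $l$ spell the path to $\nu$, and its other indices equal 1. If chain $j$ is finished, apply the trapdoors of heights $h,\dots,l+1$ in turn. By extraction, except with negligible probability this gives a ciphertext $C_\nu$ with a certificate for $(\nu,C_\nu)$. If the chain is unfinished or extraction fails, set $C_\nu$ and its child ciphertexts to zero.

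For $l\ge1$, the certificate lists ciphertexts $C_{\nu_1},\dots,C_{\nu_A}$ with sum $C_\nu$. They are obtained without the trapdoor of $\mathsf{crs}_l$. By index hiding and extraction, every efficient polynomially bounded statistic of $Z$, $C_{\nu_a}$ and the decryption key has the same mean under $\mathbb E_\nu$ and $\mathbb E_{\nu_a}$, up to negligible error.

Let $\pi_\nu$ be the probability under $\mathbb E_\nu$ that $C_\nu\notin\mathcal G_{A^l}$. In that event some child lies outside $\mathcal G_{A^{l-1}}$, so $\pi_\nu\le\sum_a\pi_{\nu_a}$ up to negligible error. At leaves $\pi_\nu=0$. The tree has at most $2T$ nodes, so every $\pi_\nu$ is negligible. (Security against circuits gives one negligible bound valid for all nodes.)

Decryption is thus additive at each node except with negligible probability, and

$$\mathbb E_\nu[Z\,\mathsf{Dec}(C_\nu)]\approx\sum_{a=1}^A\mathbb E_{\nu_a}[Z\,\mathsf{Dec}(C_{\nu_a})].$$

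Expand from the root. At leaf $t$ the decryption equals $\Delta^i_{j,t}b_j$. The argument is symmetric in the families and does not depend on which records are active. □

*Proof of Theorem 4.3.* Suppose the expected fraction of finished chains is at least $1/(4k)$ for infinitely many $N$.

**Some record has a large score.** Lemma A.2 with $Z=1$ gives, for each $i\in[n_0]$,

$$\mathbb E_{i,1,1}[S]\approx\sum_{j,t}\mathbb E_{i,t,1}[\Delta^i_{j,t}b_j]\approx\sum_{j,t}\mathbb E_{0,t,1}[\Delta^i_{j,t}b_j].\tag{A.1}$$

The second step is semantic security, since computing $\Delta^i_{j,t}b_j$ does not use the decryption key. The experiments on the right no longer depend on $i$.

Fix $e=(j,t)$ and consider experiment $(0,t,1)$. A nonzero $b_j$ comes with a preimage of $Y_{e,b_j}$. By one-wayness, the probability that $b_j\notin\{0,\omega_e^1,\dots,\omega_e^{n_0}\}$ is negligible. Indeed, an inverter can plant its challenge as $Y_{e,b}$ and abort if an active record needs that token.

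Reset $b_j$ to zero on this event, so that Lemma A.1 applies. By index hiding and extraction, $\mathbb P[b_j\ne0]$ is negligibly close to the probability that chain $j$ finishes in the default experiment. Summing equation A.1 over $i$ therefore gives at least $W/(64k^3)$, up to negligible error. By the choice of $n_0$, some $i$ satisfies

$$\mathbb E_{i,1,1}[S]\ge15\,\epsilon\sqrt W.\tag{A.2}$$

**Without that record the score is small.** Let $\mathbb E'$ denote the same experiments with record $i$ made inactive and $\mathsf{pp}$ unchanged. Apply Lemma A.2 to the first family with $Z=S_{j'}$, and then to the second family with $Z=\Delta^i_{j,t}b_j$. Semantic security then gives

$$\mathbb E'_{i,1,1}[S^2]\approx\sum_{j,t}\sum_{j',t'}\mathbb E'_{0,t,t'}\big[\Delta^i_{j,t}\Delta^i_{j',t'}\,b_j\,b'_{j'}\big].$$

Condition on all the biases $p_e$. On the right, the dataset is independent of $(\omega^0,\omega^i)$, and the $\Delta^i_e$ are independent with mean zero. Only the $W$ diagonal terms survive, and each is at most 1. Thus $\mathbb E'_{i,1,1}[S^2]\le W$ up to negligible error. The analogue of equation A.1 likewise gives $\mathbb E'_{i,1,1}[S]\approx0$.

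**Contradiction.** Fix all the randomness of Algorithm 1. The two datasets are then adjacent, and $S$ is a fixed efficient function of the output. Apply DP to the events $\{S\ge a\}$ and $\{S\le-a\}$ for $a\in[W]$, sum, and average over the fixed randomness. Up to negligible error,

$$\mathbb E_{i,1,1}[S]\le\sinh(\epsilon)\,\mathbb E'_{i,1,1}|S|+\cosh(\epsilon)\,\mathbb E'_{i,1,1}[S]+\frac{2W}N\le4\,\epsilon\sqrt W,$$

where we used $\sqrt W\le N\epsilon$. This contradicts equation A.2. □

### A.3 Proof of the consequence of utility

**Lemma A.3.** The profiles $P_{\mathbf s}$ are continuous and have the following properties.

1. Between consecutive multiples of 3, the slope has constant sign and magnitude at least 1. Within distance 1 of a multiple of 3, its magnitude is exactly 1. Local minima occur only at multiples of 12.
2. For $b=\pm1$ and $\theta\in[0,1]$, the value $P_{\mathbf s}(12r+b\theta)$ is $-\Lambda_{s_r}-\theta$ if $s_{r+b}$ is the $b$-child of $s_r$, and $-\Lambda_{s_r}+\theta$ otherwise.
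3. Replacing a blank coordinate of $\mathbf s$ by a state decreases $P_{\mathbf s}$ by a function $Q\ge0$ with $|Q'|\le3k(Q+1)$ almost everywhere.

*Proof.* Each $U_s$ has slope at least 1, and exactly 1 outside $[1,2]$. The functions $U_s(\theta)$ and $U_{s'}(12-\theta)$ cross once, at

$$\theta^*=6+(\Lambda'_s-\Lambda'_{s'})/2\in\{0,3,6,9,12\}.$$

The values $0$ and $12$ occur only for the pairs $(\bot,o)$ and $(o,\bot)$, for which the minimum formula agrees with the child formula. In every case the endpoint values are $-\Lambda_s$ and $-\Lambda_{s'}$. This proves continuity and items 1 and 2.

For item 3, by reflection it suffices to treat $Q=P_{\bot,s'}-P_{s,s'}$, where $P_{\bot,s'}=\min\{\theta,U_{s'}(12-\theta)\}$. If $P_{s,s'}$ is given by the minimum formula, then $Q\ge0$ because $U_s(\theta)\le\theta$. Otherwise $P_{s,s'}$ is a nonpositive line bounded by $-\Lambda_{s'}+12-\theta\le U_{s'}(12-\theta)$, so again $Q\ge0$.

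We have $|Q'|\le2$ except in two cases.

- On $[1,2]$, when $P_{s,s'}=U_s$ and $s$ has positive level. Here $P_{\bot,s'}=\pm\theta$, so $Q\ge(\Lambda_s-6)\rho(\theta)$ and $|Q'|\le2+(\Lambda_s-6)|\rho'(\theta)|$.
- On $[10,11]$, when $P_{s,s'}$ is a line and $s'$ has positive level. Here $Q\ge(\Lambda_{s'}-6)(1-\rho(12-\theta))$ and $|Q'|\le2+(\Lambda_{s'}-6)|\rho'(12-\theta)|$.

By construction, $|\rho'|\le k\big(\min\{\rho,1-\rho\}+1/(12T+12)\big)$. Both cases give $|Q'|\le2+k(Q+1)$. □

We also need the following fact. If $E\ge0$ is Lipschitz and $|E'|\le3k(E+1)$, then

$$\bar E(c)<\frac1{24k}\quad\Longrightarrow\quad|\bar E'(c)|\le\sqrt{24k\,\bar E(c)}.\tag{A.3}$$

To see this, let $a$ be the larger of $E(c\pm\frac12)$, so that $|\bar E'(c)|\le a$, and let $a_1=\min\{a,1\}$. Wherever $E\le1$, its slope has magnitude at most $6k$. Thus $E\ge a_1/2$ on a part of the window of length $a_1/(12k)$, and $\bar E(c)\ge a_1^2/(24k)$.

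**Lemma A.4.** Suppose $\mathsf{owf}$ is injective, and an unfinished chain has $\|\nabla_y\phi\|\le\beta^2$ and $|\partial_c\phi|\le1/2$. Then for some integer $l$,

$$|c-3l|<\tfrac12\qquad\text{and}\qquad\partial_c\phi=-2(c-3l)+O(\sqrt{k\beta}).$$

*Proof.* The averaged pull is $\beta$ times the mean of $\Pi_z$ over active records, so its gradient is $O(\beta)$. The gradients of $V$ and of the $H_1$ term with respect to $y_r$ have disjoint supports. Hence $\|y_r\|\le R+1$ and $\|\nabla_{y_r}V\|=O(\beta)$.

**Rounding the registers.** View $V$ as $\mathbb E\,\bar P_{\mathbf s}(c)$, where the $s_r$ are independent with laws $\chi_{\cdot}(y_r)$. Each takes at most two values, $\bot$ and one state. Let $s_r^*$ be a most likely value and $m_r\le1/2$ the probability of the other.

When $m_r>0$, let $Q_r$ be the decrease in Lemma A.3(3) for register $r$. Since $|\chi'|=\pi\sqrt{\chi(1-\chi)}$,

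$$\sqrt{m_r}\;\mathbb E\,\bar Q_r(c)\le\|\nabla_{y_r}V\|=O(\beta).\tag{A.4}$$

Fix the $s_r$ to $s_r^*$ one at a time. Each step changes $V(\cdot,y)$ by $\pm\bar E_r$, where $E_r$ is $m_r$ times the mean of $Q_r$ conditioned on an event of probability at least $1/4$. Thus $|E_r'|\le3k(E_r+1)$ and $\bar E_r(c)=O(\beta)$. Equation A.3 gives

$$\partial_c\phi=\bar P'_{\mathbf s^*}(c)+O(\sqrt{k\beta}).$$

In particular, $|\bar P'_{\mathbf s^*}(c)|<1$. By Lemma A.3(1), $c$ is at distance less than $1/2$ from a turning point $3l$. If that point is a local maximum, then $\bar P'_{\mathbf s^*}(c)=-2(c-3l)$ and we are done.

**Excluding a local minimum.** Otherwise the turning point is some $12r$. Put $s=s_r^*$, which is not final because the chain is unfinished. Lemma A.3(2) gives $\bar Q_r(c)\ge10$, so $m_r=O(\beta^2)$ by equation A.4.

At least half of the active records use the same bit $b$ at $s$. Let $s'$ be the $b$-child of $s$. Since $12r$ is a local minimum, $s^*_{r+b}\ne s'$. Therefore $1\le\|y_{r+b}-5s'\|\le2R+1$.

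Differentiate $\phi$ in $y_{r+b}$ along the unit vector pointing away from $5s'$. The contributions are as follows.

- The pulls from $s$ contribute $\Omega(\beta k^{-3/2})$. Records using the other bit pull a different register.
- The terms of $V$ with $s_r=s$ contribute a nonnegative amount. By Lemma A.3(2), they depend on $y_{r+b}$ only through a nonpositive multiple of $\chi_{s'}(y_{r+b})$.
- The $H_1$ term contributes a nonnegative amount, because $\|5s'\|\le R$.
- All terms with the other value of $s_r$ contribute $O(m_r)=O(\beta^2)$, again by Lemma A.3(2).

The sum exceeds $\beta^2$, a contradiction. □

**Lemma A.5.** Let $\Gamma=\langle u,v\rangle+\Gamma_0$. If $\|\nabla\Gamma(u,v,\vartheta)\|\le k^{-3}$, then $\|v-\mathcal F(v)\|\le\mu$.

*Proof.* Since $\nabla_v\Gamma=u-g_1D\mathcal F(v)^\top\hat u$, we have $\|u\|=O(\sqrt k)$. The cutoff in $a(u)$ is therefore inactive, and

$$\nabla_u\Gamma=v-g_1K\mathcal F(v)+g_2\hat u,\qquad\partial_\vartheta\Gamma=-g_1'\langle\hat u,\mathcal F(v)\rangle+g_2'\,a(u)+g_3'.$$

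Here $K$ is the Jacobian of $\hat u$, which satisfies $\|K\|\le1$ and $\|\mathrm{Id}-K\|\le\frac32\|u\|^2$. Suppose $\|v-\mathcal F(v)\|>\mu$. We show that $\partial_\vartheta\Gamma>k^{-3}$ in every case, which is a contradiction.

- If $\vartheta\in I$, then $g_1=1$, $|g_2|\le1$ and $g_2'\ge2k^3$. The bound on $\nabla_u\Gamma$ gives $\mu<k^{-3}+\frac32\|u\|^2+\|u\|$. So $\|u\|\ge\mu/2$ and $a(u)\ge\mu^2/10$. Hence $\partial_\vartheta\Gamma\ge k^3\mu^2/5-12k\ge1$.
- If $\vartheta\in[0,1]\setminus I$, then $g_1'=0$ and $g_2'\ge0$, so $\partial_\vartheta\Gamma\ge k^{-2}$.
- If $\vartheta\in[1,2]\cup[3,4]$, then $|g_2|=k^3$ and $g_2'=0$. Either $\mathcal F(v)=0$, or $\|v\|\le1$ and the bound on $\nabla_u\Gamma$ gives $\|\hat u\|\le2k^{-3}$. Hence $\partial_\vartheta\Gamma\ge k^{-2}-k^{-3}$.
- If $\vartheta\in[2,3]$, then $g_1=0$, so $\|u\|=\|\nabla_v\Gamma\|\le k^{-3}$. Hence $\partial_\vartheta\Gamma\ge k^{-2}-\frac32k^{-3}$. □

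*Proof of Theorem 4.4.* Suppose no chain of the group is finished. The coupling term does not involve the registers, and its derivative in each clock is $O(\sigma B)=O(1/k)$. So Lemma A.4 applies to every chain. Consequently $\mathrm{saw}'(c_j)=1$ and $\partial_{c_j}\phi_j=-2\sigma\xi_j+O(\sqrt{k\beta})$.

Also $\|w\|\le B$, since otherwise $\|\nabla_w\Phi_g\|\ge\sigma^2(2-\sqrt2)B$. Put $u=w+\xi$ and $v=w-\xi$. Then $v-u=-2\xi$ and $v+u=2w$, so

$$\nabla_c\Phi_g=\sigma(\nabla_u-\nabla_v)\Gamma+O(k\sqrt\beta),\qquad\nabla_w\Phi_g=\sigma^2(\nabla_u+\nabla_v)\Gamma,\qquad\partial_\vartheta\Phi_g=\sigma^2\partial_\vartheta\Gamma.$$

It follows that $\|\nabla\Gamma\|=O(\beta^2/\sigma^2+k\sqrt\beta/\sigma)=O(k^{-4})$. Apply Lemma A.5. □

### A.4 Proof of the lower bound

*Proof of Theorem 4.1.* Every dataset from Algorithm 1 has the three stated properties.

- We have $\Phi_g(0)-\inf\Phi_g\le k^{O(1)}T$. Equations 3.2 and 3.3 give $D_F\le\bar D$.
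- Only pulls contribute to $F_m-F$, and each active record's scaled pull is 1-smooth. Thus $\nabla F_m-\nabla F$ has Lipschitz constant at most $\lceil n_0/M\rceil/n+n_0/N\le\gamma+1/n$.
- Each $\Phi_g$ is periodic in its clocks and in $\vartheta$, and coercive in its other variables. Its stationary points have $\|y_r\|\le R+1$ and $\|w\|\le B$, as in Appendix A.3. So $F$ has a minimizer of norm $k^{O(1)}\le N^\eta$.

Run $\mathcal M$ on the default dataset for $\mathcal I$. Say that it *solves* $\mathcal I$ if some group of its output has $\|v-\mathcal F(v)\|\le\mu$.

Suppose that for all large $N$ it solves every $\mathcal I$ with probability at least $1/2$. Algorithm 1 can be sampled efficiently up to negligible error, solutions are checkable, and $N$ is polynomial in $k$. Repeating the experiment and fixing its coins would give polynomial-size circuits for PURE-CIRCUIT, contrary to Assumption 2.4(b).

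Hence for infinitely many $N$, some $\mathcal I$ is solved with probability less than $1/2$. By Theorem 4.3, the expected fraction of groups containing a finished chain is less than $1/4$. The function $\mathsf{owf}$ is injective except with negligible probability. By Theorem 4.4, the expected fraction of groups with $\|\nabla\Phi_g\|>\beta^2$ is therefore at least $1/5$. Equation 3.3 gives

$$\mathbb E\|\nabla F(\widehat x)\|^2=\frac{\gamma^2}{k^{2C_1}}\,\mathbb E\Big[\frac1J\sum_{g=1}^J\|\nabla\Phi_g\|^2\Big]\ge\frac{\beta^4\gamma^2}{5k^{2C_1}}=k^{-O(1)}\gamma^2.$$

The exponent of $k$ is an absolute constant, so the right side is at least $N^{-\eta}\gamma^2$ when $\eta_0/\eta$ is small enough. Finally, $\gamma^2=(d\bar D)^{2/3}/(Mn\epsilon)^{4/3}$, and some fixed dataset attains at least the average. □
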